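# Dimension-Free Local Superlinear Convergence for Nonlinear Equations with Unknown Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The effect of scaling on Jacobian-free methods for $n$ nonlinear equations is studied. Suppose that, in some unknown diagonal scaling, the Jacobian is Lipschitz continuous at a regular solution, the starting point is close enough, and the relative error of the initial matrix has Schatten $p$-norm at most $\sigma$. A scale-invariant method is given which needs only $p$, $\sigma$ and a bound on the inverse of the preconditioned Jacobian. After cycles totalling $N$ evaluations, it has reduced the scaled error by the factor $(C\sigma/N^{1/p})^N$, where $C$ is an absolute constant. For $n\ge 2N+2$, this is optimal up to $C$ among deterministic methods, even those which know the scaling. In contrast, every deterministic rank-one secant method has only a linear worst-case rate while $N<n/2$. Unknown changes of variables within known groups of size $b$ are shown to delay superlinear convergence by a number of evaluations of exact order $b$.

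## 1. INTRODUCTION

We study the number of function evaluations needed to approximate a solution $x^*$ of a system of $n$ equations in $n$ unknowns,

$$f(x)=0. \tag{1}$$

The Jacobian $J(x^*)$ is nonsingular. A starting point $x_0$ and a nonsingular approximation $B$ to $J(x^*)$ are given, but suitable units for the variables are not known.

A Quasi-Gauss-Newton method [1,2] starts from $B_0=B$ and computes

$$B_k^\top B_ks_k=-B_k^\top f(x_k),\qquad x_{k+1}=x_k+s_k, \tag{2}$$

$$B_{k+1}=B_k+\bigl(f(x_{k+1})-f(x_k)-B_ks_k\bigr)w_k^\top , \tag{3}$$

where $w_k^\top s_k=1$. Broyden's update [3] has $w=s/s^\top s$. Kim and Tewarson [2] take a convex combination of this vector and $t/t^\top s$, where $t=-B_k^\top f(x_k)$. Their main numerical evidence concerns scaling. As the scaling of a test problem with $n=100$ was made worse, the number of iterations rose from 14 to 139 with Broyden's update, and from 14 to 44 with theirs.

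This suggests two questions. Can a better choice of $w_k$ remove the effect of scaling altogether? If not, can any method remove it? For the worst-case local rate in large dimension, we show that the first answer is no and the second is yes.

### Scaled Norms

Let the variables be divided into known groups of at most $b$ members. A *scaling* is a nonsingular matrix $D$ which is block diagonal with respect to these groups. The main case is $b=1$, when $D$ is diagonal.

For a given $D$, put $\|x\|=\|Dx\|_2$, and use the same symbol for the induced matrix norm. The Schatten norm $\|A\|_{(p)}$ is the $l_p$ norm of the singular values of $DAD^{-1}$. Thus $p=2$ gives the scaled Frobenius norm. Define

$$g(x)=x-B^{-1}f(x),\qquad G=I-B^{-1}J(x^*).$$

The iteration $x\mapsto g(x)$ is the chord method, and $G$ is the relative error of $B$.

Fix real numbers $p\ge1$, $\sigma\ge1/32$ and $K\ge16$. The last two will be upper bounds, so their lower limits are only normalizations. We call $D$ *admissible with radius* $\rho$ if

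$$\|G\|_{(p)}\le\sigma,\qquad \|(I-G)^{-1}\|\le K, \tag{4}$$

and if $f$ is defined on the ball $\|x-x^*\|\le\rho$ and satisfies there

$$\|g(x)-x^*-G(x-x^*)\|\le\frac{\|x-x^*\|^2}{32\rho}. \tag{5}$$

Condition (5) follows from the usual Lipschitz condition $\|B^{-1}(J(x)-J(x^*))\|\le\|x-x^*\|/(16\rho)$. No bound is placed on the condition number of $D$.

The existence of an admissible scaling does not protect (2) and (3). Take $f(\xi_1,\xi_2)=(\xi_1-2\xi_2,\xi_2)$, $B=I$ and $x_0=(-3,-1)$. For $D=\operatorname{diag}(1,64)$, we have $\|G\|_{(p)}=1/32$. Yet Broyden's update and the convex update both give the singular matrix $B_1$ with rows $(0,-1)$ and $(0,1)$.

Our main result, Theorem 3.3, concerns a method which is given $p$, $\sigma$ and $K$, but neither $D$ nor $\rho$. If $\|x_0-x^*\|/\rho$ is below a threshold independent of $n$ and $D$, then the iterate $x$ at the end of a cycle, after $N$ evaluations in all, satisfies

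$$\|x-x^*\|\le\left[1500\,\sigma\left(\frac bN\right)^{1/p}\right]^N\|x_0-x^*\|. \tag{6}$$

The same iterates satisfy (6) in all such scalings at once. Three lower bounds for deterministic methods accompany this result.

- For $b=1$ and $n\ge2N+2$, only the constant in (6) can be improved, even if $D$ is known (Theorem 3.4).
- For $b=1$ and $n\ge2N+1$, every method of the form (2), (3) has worst-case relative error at least $128^{-N}$. The same holds for Anderson acceleration and Jacobian-free Newton-Krylov methods (Theorem 3.5).
- If a group has $b$ members, no method has a worst-case rate better than linear while $2N+2\le b$ (Theorem 3.6).

### Earlier Work

Local superlinear convergence of Broyden's method was proved in [4]. Rates of the form $(C/\sqrt N)^N$, independent of $n$, were obtained by Griewank [5] for a variant, and by Lin, Ye and Zhang [6] for the original method. These results measure the initial error in the inner product which the update uses. For $p=2$ and $b=1$, (6) is a rate of the same form without that restriction. Paloschi and Perkins [7] proposed scale-invariant choices of $w_k$, and Theorem 3.5 applies to them. For linear equations in a fixed norm, rates in terms of singular values are given in [8,9]. We know of no earlier superlinear bound for a Jacobian-free method which is uniform in both the dimension and the scaling.

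Our method extrapolates each component of the chord sequence separately. This is an old use of the Shanks transformation and the scalar epsilon algorithm [10,11]. Sidi [12] reviews the convergence proofs for cycled extrapolation on nonlinear systems, and the extra hypotheses on the iterates which they need. Constraints on extrapolation coefficients were used by Barré, Taylor and d'Aspremont [13], with one set of coefficients for all components, to prove linear rates.

Three devices in the proofs are borrowed. The cross multiplication in Lemma 2.2 is the classical uniqueness argument for Padé approximants [14]. Lemma 3.1 removes the poles of a resolvent with a determinant, in the spirit of Nevanlinna [8]. Theorem 3.4 is an instance of Nemirovsky's adversary construction [15]. The new step is to show that coefficients chosen from a single component are nearly as good as those chosen with full knowledge of $G$ and $D$.

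## 2. SCALE-INVARIANT EXTRAPOLATION METHODS

The methods work in cycles. Define

$$M=\left\lceil16\,b\,(4\sigma K)^p\right\rceil,\qquad R(t)=K\left(\frac tM\right)^{1/p}\quad(t>0). \tag{7}$$

Since $4\sigma K\ge64\sigma\ge2$, we have $M\ge1024\,\sigma b\ge32b$. A cycle of length $m\ge M$ uses the numbers

$$R=R(m)\ge K,\qquad \Gamma=\exp\left(\frac m{4b}\right).$$

For a polynomial or power series $c(z)=\sum c_jz^j$, put

$$|c|_R=\sum_j|c_j|R^j.$$

This norm satisfies $|cd|_R\le|c|_R|d|_R$. We write $[c]$ for the sum of the terms of degree less than $m$, also when the coefficients are vectors. Let $\mathcal C$ be the set of real polynomials $c$ such that

$$\deg c\le m,\qquad c(1)=1,\qquad |c|_R\le\Gamma .$$

It is a compact polytope and contains the constant 1.

Starting from $u_0=x$, a cycle computes the chord points $u_{j+1}=g(u_j)$ for $0\le j<m$, and forms

$$v(z)=\sum_{j=0}^{m-1}(u_{j+1}-u_j)z^j .$$

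Each $c\in\mathcal C$ defines an extrapolated point

$$x(c)=u_0+[cv](1)=\sum_{j=0}^mc_ju_{m-j}. \tag{8}$$

Let $m_k$ be the length of cycle $k$, and put $N_k=m_0+\dots+m_{k-1}$, with $N_0=0$. We require

$$m_0=M,\qquad M\le m_1\le2M,\qquad \max\left(M,\frac{N_k}3\right)\le m_k\le\frac{N_k}2\quad(k\ge2). \tag{9}$$

One choice is $m_k=\max(M,\lfloor N_k/2\rfloor)$. Any prescribed total $N\ge2M$ can also be reached. Two cycles suffice if $N\le3M$. Otherwise, give the last cycle the length $\lfloor N/3\rfloor$ and use induction.

### A Method for Diagonal Scalings

Let $b=1$, and let a superscript $(i)$ denote the $i^{\text{th}}$ component.

ALGORITHM 2.1.

$$
\begin{array}{ll}
\text{Given} & f,\ x_0,\ B,\ p,\ \sigma,\ K,\ \text{and lengths } m_k \text{ satisfying (9)}.\\
\text{Factor} & B.\\
\text{Do for} & k=0,1,\dots:\\
& m:=m_k,\quad R:=R(m),\quad \Gamma:=\exp(m/4b),\quad u_0:=x_k,\\
& u_{j+1}:=u_j-B^{-1}f(u_j),\quad j=0,\dots,m-1.\\
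& \text{Do for } i=1,\dots,n:\\
& \qquad \text{find } c\in\mathcal C \text{ which minimizes } \bigl|[cv^{(i)}]\bigr|_R,\\
& \qquad x_{k+1}^{(i)}:=x(c)^{(i)}.
\end{array}
$$

Each minimization is a linear program of size $O(m)$. Ties are broken by any fixed rule which depends only on the set of minimizers. No linear independence condition is needed.

The next lemma compares the result of a cycle with every point (8).

LEMMA 2.2. *Let $b=1$, and let $x_+$ be the result of a cycle. For every $d\in\mathcal C$ and every scaling $D$,*

$$\|x_+-x(d)\|\le2\Gamma^bR^{-m}\sum_{j=0}^{m-1}R^j\|P_j\|,\qquad\text{where } \sum_jP_jz^j=[dv]. \tag{10}$$

PROOF. Let $c$ be the polynomial chosen for component $i$, and put

$$W=d\,[cv^{(i)}]-c\,[dv^{(i)}].$$

Both products agree with $cdv^{(i)}$ in all degrees below $m$. Hence $W$ has no terms of those degrees, and $|W(1)|\le R^{-m}|W|_R$. Since $c(1)=d(1)=1$, we have $W(1)=x_+^{(i)}-x(d)^{(i)}$. By the minimality of $c$,

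$$|W|_R\le\Gamma\left(\bigl|[cv^{(i)}]\bigr|_R+\bigl|[dv^{(i)}]\bigr|_R\right)\le2\Gamma\bigl|[dv^{(i)}]\bigr|_R .$$

Therefore,

$$\bigl|x_+^{(i)}-x(d)^{(i)}\bigr|\le2\Gamma R^{-m}\sum_jR^j\bigl|P_j^{(i)}\bigr|.$$

Multiply by $|D_{ii}|$, take the $l_2$ norm over $i$, and use the triangle inequality. ∎

### A Method for Groups of Variables

When $b>1$, the new point must be accurate in every norm on each group. We obtain it from Helly's theorem [16]: a family of compact convex sets in a space of dimension at most $b$ has a common point if every $b+1$ of the sets have one.

LEMMA 2.3. *For any $b$, there is a point $x_+$, determined by $u_0,\dots,u_m$ and the parameters, which satisfies* (10) *for every $d\in\mathcal C$ and every scaling $D$.*

PROOF. Fix a group, and restrict all vectors to it. For $d\in\mathcal C$, with $P=[dv]$, define the compact convex set

$$Z(d)=\Bigl\{x(d)+\sum_{j<m}t_jP_j\;:\;|t_j|\le\Gamma^bR^{j-m}\Bigr\}.$$

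Take any $b+1$ members of $\mathcal C$, let $c$ be their product, and put $y=u_0+[cv](1)$. If $d$ is one of the factors, then $c=ad$, where $a(1)=1$ and $|a|_R\le\Gamma^b$. Since $[cv]=[aP]$,

$$y=u_0+\sum_{j<m}P_j\sum_{i<m-j}a_i=x(d)-\sum_{j<m}P_j\sum_{i\ge m-j}a_i .$$

The last inner sum has absolute value at most $\Gamma^bR^{j-m}$. Thus $y$ lies in all $b+1$ sets.

By Helly's theorem, the intersection of all the sets $Z(d)$ is nonempty. On this group, let $x_+$ be the centroid of the intersection, taken in its affine hull. If $D'$ is the corresponding block of $D$, then

$$\|D'(x_+-x(d))\|_2\le\Gamma^bR^{-m}\sum_jR^j\|D'P_j\|_2 .$$

Taking the $l_2$ norm over the groups gives (10). ∎

For $b>1$, Algorithm 2.1 will mean the method in which this point replaces the inner loop.

Both methods are exactly invariant. Replace $f(x)$ by $Lf(Sx)$, $B$ by $LBS$ and $x_0$ by $S^{-1}x_0$, where $L$ is any nonsingular matrix and $S$ is a scaling. The chord points become $S^{-1}u_j$. For $b=1$, each objective function is multiplied by a positive constant, so its minimizers are unchanged. For $b>1$, the sets $Z(d)$ and the centroid of their intersection are transformed by the blocks of $S^{-1}$. In both cases, the iterates become $S^{-1}x_k$.

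## 3. CONVERGENCE ANALYSIS

We first show that $\mathcal C$ contains a good polynomial. It depends on $G$ and $D$, and the algorithm never computes it. We then prove (6), and finally the lower bounds.

### Convergence of the Extrapolation Methods

LEMMA 3.1. *Let* (4) *hold, and let $m\ge M$. There is a $d\in\mathcal C$ such that the matrices $Q_j=\sum_{i=0}^jd_iG^{j-i}$ satisfy*

$$\sum_{j=0}^mR^j\|Q_j\|\le2\Gamma. \tag{11}$$

PROOF. Replacing $G$ by $DGD^{-1}$, we may assume that $D=I$. Put $\eta=m/(16b)$, so that $\eta\ge2$ and $\Gamma=e^{4\eta}$.

Use the singular value decomposition to write $G=G_1+G_2$, where $G_1$ contains the singular values greater than $1/(4R)$ and $\|G_2\|\le1/(4R)$. Since $t\le t^p$ for $t\ge1$, (7) gives

$$4R\|G_1\|_{(1)}\le(4R\sigma)^p\le\eta. \tag{12}$$

For complex $z$ with $|z|\le2R$, we have $\|(I-zG_2)^{-1}\|\le2$. Define

$$X(z)=zG_1(I-zG_2)^{-1},\qquad F(z)=\det(I-X(z)),$$

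$$H(z)=(I-zG_2)^{-1}\operatorname{adj}(I-X(z)).$$

These functions are analytic on a neighborhood of that disc and have real Taylor coefficients. Since $I-zG=(I-X(z))(I-zG_2)$, we have, near $z=0$,

$$H(z)=F(z)(I-zG)^{-1}. \tag{13}$$

By (12), $\|X(z)\|_{(1)}\le\eta$ on the disc. The $j^{\text{th}}$ singular value of $I-X$ is at most one plus the $j^{\text{th}}$ singular value of $X$. The modulus of a determinant is the product of all the singular values, and the norm of an adjugate is the product of the largest $n-1$. Hence

$$|F(z)|\le e^\eta,\qquad \|H(z)\|\le2e^\eta\qquad(|z|\le2R).$$

Cauchy's estimates for the Taylor coefficients now give

$$|F|_R\le2e^\eta,\qquad \sum_jR^j\|H_j\|\le4e^\eta. \tag{14}$$

Next,

$$\frac1{F(1)}=\frac{\det(I-G_2)}{\det(I-G)}=\det\bigl(I+G_1(I-G)^{-1}\bigr).$$

The last determinant has modulus at most $\exp(K\|G_1\|_{(1)})$. By (12) and $K\le R$, it follows that $|F(1)|\ge e^{-\eta}$.

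Let $\tilde F$ be the Taylor polynomial of $F$ of degree $m$. Since $R\ge16$ and $\eta\le m/16$,

$$|F(1)-\tilde F(1)|\le2e^\eta R^{-m-1}\le\tfrac12e^{-\eta}.$$

Thus $|\tilde F(1)|\ge e^{-\eta}/2$. Put $d=\tilde F/\tilde F(1)$. Then $|d|_R\le4e^{2\eta}\le\Gamma$, so $d\in\mathcal C$. By (13), $Q_j=H_j/\tilde F(1)$ for $j\le m$. By (14), the sum in (11) is at most $8e^{2\eta}\le2\Gamma$. ∎

THEOREM 3.2. (THE ERROR AFTER ONE CYCLE). *Let $D$ be admissible with radius $\rho$. Put $\delta=\|G\|+1/32$, and let $\theta\ge\max(1/16,\delta,\delta^2)$. Suppose that a cycle of length $m\ge M$ starts at a point $x$ with*

$$(\theta R)^m\|x-x^*\|\le\rho. \tag{15}$$

*Then the cycle is well defined, and*

$$\|x_+-x^*\|\le\left(\frac2R\right)^m\|x-x^*\|. \tag{16}$$

PROOF. Put $e_j=u_j-x^*$ and $h=\|e_0\|/\rho$. By (5), $\|e_{j+1}\|\le\delta\|e_j\|$ whenever $\|e_j\|\le\rho$. Since $\theta R\ge\max(1,\delta)$, induction and (15) give

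$$\|e_j\|\le\delta^j\|e_0\|\le\rho,\qquad 0\le j\le m.$$

So all the chord points are defined.

Write $e_j=G^je_0+r_j$. Then $r_0=0$, and (5) gives

$$\|r_{j+1}\|\le\|G\|\,\|r_j\|+\frac{h\,\delta^{2j}}{32}\|e_0\|.$$

By induction, $\|r_j\|\le h\theta^j\|e_0\|$. With (15), this yields

$$\|r_j\|\le R^{-j}\|e_0\|,\qquad 0\le j\le m. \tag{17}$$

Let $d$ be given by Lemma 3.1. By (8),

$$x(d)-x^*=Q_me_0+\sum_{i=0}^md_ir_{m-i}.$$

Using (11) and (17), we get

$$\|x(d)-x^*\|\le3\Gamma R^{-m}\|e_0\|. \tag{18}$$

Since $u_{j+1}-u_j=G^j(G-I)e_0+r_{j+1}-r_j$, the coefficients of $[dv]$ are

$$P_j=Q_j(G-I)e_0+\sum_{i=0}^jd_i(r_{j-i+1}-r_{j-i}).$$

By (17), $\sum_{j<m}R^j\|r_{j+1}-r_j\|\le2m\|e_0\|$. Also, $\|G-I\|\le1+\sigma$. Therefore,

$$\sum_{j<m}R^j\|P_j\|\le\Gamma(2+2\sigma+2m)\|e_0\|. \tag{19}$$

Combining (10), (18) and (19), we obtain

$$\|x_+-x^*\|\le(7+4\sigma+4m)\,\Gamma^{b+1}R^{-m}\|e_0\|.$$

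Since $m\ge1024\sigma\ge32$, we have $7+4\sigma+4m\le5m\le\exp(m/6)$. Moreover, $\Gamma^{b+1}\le\exp(m/2)$ and $\exp(2/3)<2$. This proves (16). ∎

We can now prove the main result. Its first case does not require the chord method to converge. Its second case gives an explicit radius when $B$ is a good approximation.

THEOREM 3.3. (SUPERLINEAR CONVERGENCE IN EVERY ADMISSIBLE SCALING). *There is an $\epsilon>0$, depending only on $p$, $\sigma$, $K$ and $b$, with the following property. Let $D$ be admissible with radius $\rho$, and suppose that either*

(i) *$\|x_0-x^*\|\le\epsilon\rho$, or*

(ii) *$\|G\|\le1/32$, $K=16$ and $\|x_0-x^*\|\le\rho$.*

*Then Algorithm 2.1 is well defined, and for every $k\ge1$,*

$$\|x_k-x^*\|\le\left[\min\left(\frac18,\ 1500\,\sigma\Bigl(\frac b{N_k}\Bigr)^{1/p}\right)\right]^{N_k}\|x_0-x^*\|. \tag{20}$$

PROOF. Take $\theta=(1+\sigma)^2$ in case (i), and $\theta=1/16$ in case (ii). Both choices are allowed in Theorem 3.2. With the first choice, define

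$$m^*=\max\bigl(2M,\ M(484\,\theta/K)^p\bigr),\qquad \epsilon=\bigl(\theta R(m^*)\bigr)^{-m^*}\le1.$$

Put $E(0)=1$ and $E(N)=(22/R(N))^N$. We prove by induction that

$$\|x_k-x^*\|\le\min\bigl(8^{-N_k},E(N_k)\bigr)\|x_0-x^*\|. \tag{21}$$

This is clear for $k=0$. Assume it for $k$, and write $N=N_k$ and $m=m_k$.

We first verify (15). Suppose that $k\ge2$ and $R(N)\ge484\,\theta$. Then $N\ge2m$ and $R(N)>22$, so

$$\bigl(\theta R(m)\bigr)^mE(N)\le\bigl(\theta R(N)\bigr)^m\left(\frac{22}{R(N)}\right)^{2m}=\left(\frac{484\,\theta}{R(N)}\right)^m\le1.$$

Hence (15) holds.

In every other cycle, $k\le1$ or $R(N)<484\,\theta$. In case (i), this implies $m\le m^*$, and (15) follows from the choice of $\epsilon$. In case (ii), there are three possibilities.

- If $k=0$, then $\theta R(m)=1$.
- If $k=1$, then $\theta R(m)\le2$ and $m\le2N$.
- If $k\ge2$, then $\theta R(m)\le484/256<2$ and $m\le N$.

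Each gives $(\theta R(m))^m\,8^{-N}\le1$, and (15) holds again.

By Theorem 3.2, the cycle multiplies the error by at most $(2/R(m))^m$, which is at most $8^{-m}$. By (9), $N\le3m$, so $R(N+m)\le4R(m)$. Also, $(N/(N+m))^{N/p}\ge\exp(-m)$, where the left side is read as 1 if $N=0$. Thus

$$\frac{E(N+m)}{E(N)}=\left(\frac{22}{R(N+m)}\right)^m\left(\frac N{N+m}\right)^{N/p}\ge\left(\frac{22}{4e\,R(m)}\right)^m\ge\left(\frac2{R(m)}\right)^m.$$

This completes the induction.

Finally, $M\le17b(4\sigma K)^p$, so $1/R(N)\le68\,\sigma(b/N)^{1/p}$. Since $22\cdot68<1500$, (21) implies (20). ∎

In the usual local theory, the initial matrix has a small relative error in the Frobenius norm. If that error is at most $1/32$ in some diagonal scaling, then case (ii) applies with the fixed values $p=2$, $\sigma=1/32$ and $K=16$. No parameter then depends on the problem.

### Comparison with Other Methods

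A *deterministic method* chooses $N\ge1$ evaluation points, one after another, and then an output $\hat x$. Each choice may depend in any way on $x_0$, $B$, the groups, the parameters and the earlier values of $f$. A method which breaks down outputs its last iterate. The *relative error* is $\|\hat x-x^*\|/\|x_0-x^*\|$.

All the examples below are affine, with $B=I$, $x_0=0$, $\|G\|\le1/32$ and $\|G\|_{(p)}\le\sigma$. Since (5) then holds for every $\rho$, Theorem 3.3 applies to them.

THEOREM 3.4. (A KNOWN SCALING). *Let $n\ge2N+2$, $D=I$ and $\alpha=\min(1/32,\sigma N^{-1/p})$. For every deterministic method, there is an affine problem with $\|G\|\le1/32$ and $\|G\|_{(p)}\le\sigma$ on which the relative error is at least $\alpha^N/2$.*

PROOF. Let $y_1,\dots,y_N$ be the evaluation points, and put $y_{N+1}=\hat x$. Once $y_j$ is chosen, select a unit vector $q_j$ orthogonal to $y_1,\dots,y_j$ and to $q_1,\dots,q_{j-1}$. Define

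$$g(x)=q_1+\alpha\sum_{i=1}^Nq_{i+1}q_i^\top x.$$

The value $g(y_j)$ involves only $q_1,\dots,q_j$, so the construction is consistent. The matrix $G$ has $N$ nonzero singular values, all equal to $\alpha$. The solution is $x^*=\sum_{j=0}^N\alpha^jq_{j+1}$, and $\|x^*\|\le2$. Since $\hat x$ is orthogonal to $q_{N+1}$, we have $\|\hat x-x^*\|\ge\alpha^N$. ∎

For $N\ge2M$, we have $\alpha=\sigma N^{-1/p}$. Thus, for $b=1$ and $2M\le N\le n/2-1$, the best worst-case relative error on the problems of Theorem 3.3 lies between

$$\frac12\left(\frac{\sigma}{N^{1/p}}\right)^N\qquad\text{and}\qquad\left(\frac{1500\,\sigma}{N^{1/p}}\right)^N,$$

whether or not the scaling is known.

We next show that no update (3) attains this rate. Call a deterministic method a *span method* if each evaluation point, and the output, lies in

$$x_0+\operatorname{span}\{B^{-1}f(y): f\text{ has already been evaluated at }y\}.$$

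Under (3), the range of $B_k-B$ lies in the span of $f(x_0),\dots,f(x_k)$. For nonsingular $B_k$, (2) gives $Bs_k=-f(x_k)-(B_k-B)s_k$, which lies in the same span. Hence (2) and (3) define a span method for every deterministic choice of $w_k$, and this remains true with a line search. Anderson acceleration of $g$ and Jacobian-free Newton-Krylov methods preconditioned by $B$ are also span methods.

We need a standard property of the Chebyshev polynomial $T_k$, $k\ge1$. If $\psi$ is a real polynomial of degree at most $k$ with $\psi(1)=1$, then

$$\max_{0\le i\le k}\left|\psi\left(\frac{\cos(i\pi/k)}{64}\right)\right|\ge\frac1{T_k(64)}\ge2\cdot128^{-k}. \tag{22}$$

Indeed, if the first inequality failed, the nonzero polynomial $T_k(64t)/T_k(64)-\psi(t)$ would have $k$ zeros between these points and another at $t=1$.

THEOREM 3.5. (RANK-ONE UPDATES AND OTHER SPAN METHODS). *Let $n\ge2N+1$. For every span method, there are an affine problem and a diagonal scaling with $\|G\|_{(1)}\le1/32$ for which the relative error is at least $128^{-N}$.*

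PROOF. We use $2N+1$ variables $\zeta_1,\dots,\zeta_N,\xi_0,\dots,\xi_N$, and set any further components of $g$ equal to zero. Put $\lambda_l=\cos(l\pi/N)/64$. For $0\le i\le N$, let $G^{[i]}$ be the linear map $(\zeta,\xi)\mapsto(\zeta',\xi')$ given by

$$\zeta_1'=0,\qquad \zeta_{j+1}'=\zeta_j\quad(j<N),$$

$$\xi_i'=\lambda_i\xi_i,\qquad \xi_l'=\sum_{j=1}^N\lambda_l^j\zeta_j\quad(l\ne i).$$

For $1\le j\le N$, let $q_j$ be the vector whose $\zeta$ part is the $j^{\text{th}}$ unit vector and whose component $\xi_l$ is $\lambda_l^{j-1}$, with $0^0=1$. Then

$$G^{[i]}q_j=q_{j+1}\qquad\text{for all } i \text{ and all } j<N.$$

Consider the $N+1$ problems $g(x)=q_1+G^{[i]}x$. By induction, the $j^{\text{th}}$ evaluation point lies in the span of $q_1,\dots,q_{j-1}$, and neither this point nor the value of $f$ there depends on $i$. So the output is the same vector $\hat x=\sum_{j=1}^Na_jq_j$ for all these problems.

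Put $a(t)=\sum a_jt^{j-1}$ and $\psi(t)=1-(1-t)a(t)$. By (22), we can fix an $i$ with $|\psi(\lambda_i)|\ge2\cdot128^{-N}$.

Let $\tau=1/(128N)$. Let $D$ give the weight 1 to $\xi_i$, the weight $\tau^j$ to $\zeta_j$, and the weight $\tau^{N+1}$ to every other variable. The matrix $DG^{[i]}D^{-1}$ has the diagonal entry $\lambda_i$. The absolute values of its other entries sum to at most

$$(N-1)\tau+\frac{N\tau}{63}\le\frac1{64}.$$

Hence $\|G^{[i]}\|_{(1)}\le1/32$.

The solution has $\xi_i^*=1/(1-\lambda_i)\ge64/65$, $\zeta_j^*=1$, and $|\xi_l^*|\le64/63$ for $l\ne i$. The components other than $\xi_i^*$ contribute at most $1/63$ to its norm, so $\|x^*\|\le2\xi_i^*$. The component $\xi_i$ of $\hat x$ is $a(\lambda_i)$. Therefore,

$$\frac{\|\hat x-x^*\|}{\|x^*\|}\ge\frac{|a(\lambda_i)-\xi_i^*|}{2\xi_i^*}=\frac{|\psi(\lambda_i)|}2\ge128^{-N}.\qquad∎$$

In this example, each component $\xi_l$ appears to follow its own geometric sequence. A span method must treat all of them with one polynomial, whereas Algorithm 2.1 chooses a polynomial for each. The scaling is severe: its condition number is $(128N)^{N+1}$.

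The last theorem shows that a dependence on the size of the groups cannot be avoided.

THEOREM 3.6. (THE DELAY CAUSED BY A GROUP). *Suppose that some group has $b\ge2N+2$ members. For every deterministic method, there are an affine problem and a scaling with $\|G\|_{(1)}\le1/32$ for which the relative error is at least $128^{-2N-2}$.*

PROOF. We let $g$ depend only on this group, and set its other components equal to zero. The remaining components of the output can only increase the error, so we may assume that $n=b$.

We build a list of linearly independent vectors, beginning with any $q_1\ne0$, and require

$$g(x)=q_1+Gx,\qquad Gq_j=q_{j+1}$$

for consecutive members of the list. When the method chooses a point $y$, append $y$ if it is outside the span of the list. Then append one further independent vector. Now $y$ is a combination of members other than the last, so $g(y)$ is determined.

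At the end, append $\hat x$ if it is outside the span. The list then has $k\le2N+2$ members, and $\hat x=\sum_{j=1}^ka_jq_j$. Define $a(t)$ and $\psi(t)$ as in the preceding proof. By (22) and continuity, there is a $\lambda$ with

$$0<|\lambda|\le\frac1{64},\qquad |\psi(\lambda)|>128^{-k}.$$

Put $Gq_k=\lambda q_k$, and let $G$ vanish on a complement of the span of the list. This agrees with all the values already given.

Let $\phi$ be the linear functional which vanishes on that complement and satisfies $\phi(q_j)=\lambda^{j-1}$. Then $\phi G=\lambda\phi$, and

$$\phi(x^*)=\frac1{1-\lambda},\qquad \phi(\hat x)=a(\lambda).$$

The characteristic polynomial of $G$ is $t^{b-1}(t-\lambda)$. Hence the space is the direct sum of the line through $q_k$ and the invariant subspace $\ker\phi$, on which $G$ is nilpotent. By rescaling a Jordan basis, choose a Euclidean norm $\|\cdot\|_0$ on $\ker\phi$ in which this restriction has Schatten 1-norm at most $1/64$.

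Let $\Pi$ be the projection onto $\ker\phi$ along $q_k$, and define the scaling by

$$\|x\|^2=\phi(x)^2+\tau^2\|\Pi x\|_0^2.$$

Then $\|G\|_{(1)}\le1/32$ for every $\tau>0$. As $\tau\to0$, the relative error tends to $|\psi(\lambda)|$. A sufficiently small $\tau$ gives the result. ∎

To compare this with Theorem 3.3, fix $p$, $\sigma$, $K$ and a positive number $\gamma<128^{-4}$, and let the largest group have $b$ members. Consider the least $N\ge1$ for which some deterministic method guarantees a relative error of at most $\gamma^N$ on the problems of that theorem. By Theorem 3.6, it exceeds $b/2-1$. By (7) and (20), it is at most a constant times $b$. In this sense, the delay has exact order $b$, whatever the value of $n$.

### Computational Remarks

Algorithm 2.1 factors $B$ once. Each evaluation of $f$ is followed by one linear solve, which takes $O(n^2)$ operations, the same order as a step of the methods in [1,2]. For $b=1$, a cycle also solves $n$ independent linear programs of size $O(m)$. For $b>1$, we have bounded only the number of evaluations, and we do not give an efficient way to compute the point of Lemma 2.3.

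The results assume exact arithmetic, and no numerical experiments are reported. The constants were chosen to keep the proofs short and are too cautious for practical use; the first cycle already has at least 32 steps. The bound (20) concerns the ends of the cycles, not the chord points within them. It remains open whether the factor $b^{1/p}$ in (20) is needed when $N$ is much larger than $b$.
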